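# Exact Hessian-Dependent Sample Complexity in Zeroth-Order Stochastic Optimization: Covariance Mixtures and Sharp Constants for General Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing a convex function with a Lipschitz Hessian from $T$ noisy values incurs a simple regret of order $T^{-2/3}$ when the Hessian $H$ at the minimizer is positive definite. Hong, Lee and Yu determined how the coefficient depends on $H$, up to a universal factor. We identify the coefficient itself. It is the value $\Phi(H)$ of an optimal design problem, with a relative error that vanishes uniformly over spectra as the effective dimension of $H$ grows. It is attained, without knowledge of $H$, by sampling from a mixture of Gaussian covariances and weighting the mixture differently in each eigendirection. On equally spaced spectra, the spectrally grouped estimator of Hong et al. asymptotically needs more than six times as many samples, however it is tuned. The result holds for the Frobenius norm and every other Schatten-$p$ norm with $p<\infty$. For all $p\le\infty$ and all $H$ we also obtain the optimal order in closed form. Strong convexity is not required.

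## 1 Introduction

In stochastic zeroth-order optimization, a learner queries noisy values of an unknown function and must output a point of small simple regret. For smooth, strongly convex objectives, the worst-case dependence on the budget and the dimension is now understood. A finer question is how the difficulty depends on the Hessian $H$ at the minimizer. Hong et al. [2026] answered it up to constant factors for Hessians that are $\rho$-Lipschitz in the Frobenius norm. Their Spectrally Grouped Estimator (SGE) splits the spectrum into dyadic groups and samples each group on its own sphere.

Constant factors leave much undecided here. Their converse carries a factor $1/(8C^2)$, with $C$ bounded only by $258000$. An order-wise analysis also cannot tell whether eigendirections should be separated at all, or should share their samples. This paper settles the question at the level of the leading constant.

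**Table 1.** The coefficient of $\rho^{2/3}T^{-2/3}$ in the optimal simple regret. Here $M$ is the strong convexity parameter, and $\Psi_p,\Phi_p,d_{\rm eff}$ are defined in Section 3.

| Work | Norm on the Hessian | Coefficient | Precision |
|---|---|---|---|
| Yu et al. [2024] | Frobenius | $d/M$ | constant factor |
| Zhang et al. [2026], Loginov et al. [2026] | operator | $d^{4/3}/M$ | constant factor |
| Hong et al. [2026] | Frobenius | $\Psi_2(H)$ | constant factor |
| **This paper** | Schatten-$p$, $p\le\infty$ | $\Psi_p(H)$ | constant factor |
| **This paper** | Schatten-$p$, $p<\infty$ | $\Phi_p(H)$ | $1+o(1)$ as $d_{\rm eff}\to\infty$ |

**Summary of technical contributions.** **(i)** We show that the Gaussian-smoothed gradient is a Lipschitz function of the smoothing covariance. Gradient estimation thus becomes the extrapolation of a Lipschitz map to zero covariance. The best linear rule for this task is our Covariance Mixture Estimator (CME). **(ii)** We prove that no adaptive or nonlinear method does better. Convex duality produces an extremal Lipschitz map, and we turn it into a family of objectives while losing only a factor $1+o(1)$ in smoothness and information. The loss does not depend on the condition number or on the number of spectral scales. **(iii)** We show that a single sampling covariance is strictly suboptimal whenever $H$ is not a multiple of the identity. For $H=\mathrm{diag}(1,\dots,d)$, the example of Hong et al., the optimal coefficient is asymptotically between $0.218(\ln d)^{5/3}$ and $0.251(\ln d)^{5/3}$. The gradient risk of the best-tuned SGE corresponds to at least $0.858(\ln d)^{5/3}$.

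> **Informal Theorem (Main Result).** For convex functions whose Hessian is $\rho$-Lipschitz in Schatten-$p$ norm, $p<\infty$, and equals $H$ at the minimizer, the optimal simple regret for large $T$ is
> $$\mathcal R(T;H)=(1+o(1))\,\Phi_p(H)\,\rho^{2/3}T^{-2/3}.$$
> The $o(1)$ term vanishes as $d_{\rm eff}(H)\to\infty$, uniformly in $H$. One algorithm attains this regret for all $H$.

**Related works.** **(i) Minimax rates.** The exponent of $T$ goes back to Polyak and Tsybakov [1990]. Yu et al. [2024] found the dependence on $d$ in the Frobenius norm. In the operator norm, the upper bound of Akhavan et al. [2024] was matched by Zhang et al. [2026] and Loginov et al. [2026]. The latter also treat Hilbert–Schmidt smoothness and finite budgets. These results hold up to constant factors and do not depend on the full spectrum.

**(ii) Instance-dependent rates and exact constants.** The closest work is Hong et al. [2026]. From it we take the formulation, the two-stage architecture, and the idea of switching off low-curvature perturbations when high-curvature coordinates are large. Our proofs do not use its theorems. Yu et al. [2023] obtained an exact Hessian-dependent constant for quadratics on a ball, where there is no bias. Lam et al. [2020] found the exact risk of the best linear gradient estimator in one dimension. Our result is of the type of Pinsker [1980], in which linear estimators become exactly optimal as the number of relevant parameters grows. We use the van Trees method [Gill and Levit, 1995] and a duality in the spirit of Donoho [1994]. Zhang et al. [2026] used a linear function times a radial cutoff as a hard instance and summed the information over coordinates. Our construction refines that device.

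**(iii) Sampling geometries.** Gaussian smoothing is standard [Nesterov and Spokoiny, 2017], and anisotropic versions have been studied [Starnes et al., 2024]. Yu et al. [2024] bounded the bias of spherical sampling through the Laplacian of $f$. Lemma 4.2 extends that idea to compare two covariances.

**Notations.** We write $\|\cdot\|_p$ for the $\ell_p$ norm of a vector and the Schatten-$p$ norm of a matrix, so $p=2$ is the Frobenius norm and $p=\infty$ the operator norm. The exponent $q$ satisfies $1/p+1/q=1$. We set $\|v\|_W^2=v^\top Wv$ and $c_\star=3\cdot2^{-7/3}$. We repeatedly use
$$\min_{s>0}\Big(\frac{\alpha s^2}{4}+\frac{\alpha'}{s}\Big)=2c_\star\,\alpha^{1/3}\alpha'^{\,2/3}.\tag{1}$$

## 2 Problem Formulation

In round $t\le T$ the algorithm chooses $x_t\in\mathbb R^d$ and observes $y_t=f(x_t)+\omega_t$. Given the past, including $x_t$ and the random choices made so far, the noise $\omega_t$ has mean zero and variance at most one. Fix $p\in[1,\infty]$, $\rho,R>0$ and $M\ge0$.

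**Assumption 2.1** (Lipschitz Hessian)**.** $\|\nabla^2f(x)-\nabla^2f(x')\|_p\le\rho\|x-x'\|_2$ for all $x,x'$.

**Assumption 2.2** (Convexity)**.** $\nabla^2f(x)\succeq MI$ for all $x$. The value $M=0$ is allowed.

**Assumption 2.3** (Bounded minimizer)**.** $f$ has a minimizer $x^\star$ with $\|x^\star\|_2\le R$.

Let $H\succeq MI$ have eigenvalues $0<\lambda_1\le\dots\le\lambda_d$. Let $\mathcal F_H$ consist of the functions that satisfy these assumptions and have $\nabla^2f(x^\star)=H$. Under i.i.d. standard Gaussian noise, define
$$\mathcal R(T;H)=\inf_{\mathcal A}\sup_{f\in\mathcal F_H}\mathbb E[f(x_T)-f(x^\star)].$$
The infimum is over all adaptive randomized algorithms, which may know $H$. The setting of Hong et al. is $p=2$ and $M>0$.

## 3 Main Results

A map $\psi$ from a subset of $\mathbb R_+^d$ to $\mathbb R^d$ is *admissible* if $\|\psi(s)-\psi(s')\|_2\le\frac12\|s-s'\|_q$.

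A *design* $\mathcal D$ consists of finitely many atoms $s_j\in(0,\infty)^d$, probabilities $\pi_j>0$ summing to one, and weights $\mu_j\in\mathbb R^d$ with $\sum_j\mu_{ji}=1$ for each $i$. An atom is a diagonal sampling covariance, and $\mu_{ji}$ is the weight that coordinate $i$ gives to it. For $w\in(0,\infty)^d$, put
$$\mathrm{cost}(\mathcal D;w)=\max_{\psi}\sum_iw_i\Big(\sum_j\mu_{ji}\psi_i(s_j)-\psi_i(0)\Big)^2+\sum_{j,i}\frac{w_i\mu_{ji}^2}{\pi_js_{ji}},\tag{2}$$
where $\psi$ ranges over admissible maps on $\{0\}\cup\{s_j\}_j$. The cost is convex in $(\pi,\mu)$, and merging repeated atoms does not increase it. Define
$$\Phi_p(H)=\tfrac12\inf_{\mathcal D}\ \mathrm{cost}\big(\mathcal D;(\lambda_i^{-1})_{i\le d}\big).$$

Let $D_k$ be the number of eigenvalues in $[2^k\lambda_1,2^{k+1}\lambda_1)$, and set
$$\gamma=\frac43-\frac2{3p},\qquad\Psi_p(H)=\bigg[\sum_{k\ge0}\Big(\frac{D_k^{\gamma}}{2^k\lambda_1}\Big)^{3/5}\bigg]^{5/3},\qquad d_{\rm eff}=\big(\lambda_1\Psi_p(H)\big)^{1/\gamma}\ge1 .$$
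Up to a constant factor, $\Psi_2$ is the rate of Hong et al. For $p=2$ we have $d_{\rm eff}\ge\lambda_1\operatorname{tr}H^{-1}$.

**Theorem 3.1** (Achievability)**.** *There is an algorithm that uses neither $H$ nor $M$ and satisfies, for every $H\succ0$ and every noise allowed in Section 2,*
$$\limsup_{T\to\infty}\ T^{2/3}\sup_{f\in\mathcal F_H}\mathbb E[f(x_T)-f(x^\star)]\le\rho^{2/3}\,\Phi_p(H).$$

The algorithm rests on a finite-sample bound for CME.

**Theorem 3.2** ($\hat H^{-1}$-risk of CME)**.** *Let $\hat H\succ0$ have inverse eigenvalues $\hat w$, let $n$ be even, and let $\mathcal D$ be a design with $\bar s=\max_j\|s_j\|_1$. Under Assumption 2.1, the output of Algorithm 2 at any point $x$ satisfies*
$$\mathbb E\|\hat g-\nabla f(x)\|^2_{\hat H^{-1}}\le\Big(\frac\rho n\Big)^{2/3}\mathrm{cost}(\mathcal D;\hat w)\Big(1+\frac{12\bar s\,\|\nabla f(x)\|_2^2}{(n\rho^2)^{1/3}}+\frac{12\bar s^3}{n}\Big).$$

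The converse matches Theorem 3.1, constant included.

**Theorem 3.3** (Optimality)**.** *For each $\epsilon>0$ there is $C_\epsilon$, depending on $\epsilon$ alone, such that for all $p$, $d$ and $H\succ MI$,*
$$\liminf_{T\to\infty}T^{2/3}\,\mathcal R(T;H)\ \ge\ \frac{\rho^{2/3}\,\Phi_p(H)}{1+\epsilon+C_\epsilon\,d_{\rm eff}^{-1/\max\{p,2\}}}.$$
*Moreover, for a universal $c>0$, the left side is at least $c\rho^{2/3}\Psi_p(H)$ for every positive definite $H\succeq MI$.*

The last result evaluates $\Phi_p$ and compares it with the earlier sampling schemes. It is proved in Appendix A.

**Proposition 3.4.**

*(a) $c\,\Psi_p(H)\le\Phi_p(H)\le c_\star\Psi_p(H)$, with equality on the right when $H=\lambda I$.*

*(b) For $p=2$, restricting to one-atom designs gives the coefficient $c_\star\lambda_1^{-1/3}\sum_i\lambda_i^{-2/3}$. This strictly exceeds $\Phi_2(H)$ unless $H=\lambda I$.*

*(c) For $p=2$ and $H=\mathrm{diag}(1,\dots,d)$ with $d$ large,*
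$$0.218\le\frac{\Phi_2(H)}{(\ln d)^{5/3}}\le0.251 .$$
*For every choice of radii and sample allocation, SGE with $n$ queries has worst-case $H^{-1}$-risk at least $2\cdot0.858\,(\ln d)^{5/3}(\rho/n)^{2/3}$.*

In (c) we have $d_{\rm eff}\to\infty$, so $\Phi_2(H)$ is asymptotically the optimal coefficient. The risk of SGE exceeds that of CME by a factor above $3.4$, which is a factor above $6$ in samples.

## 4 Proof of Main Results

### 4.1 Algorithm Overview

An exact constant requires that almost all queries go to the final gradient estimate. The following bootstrapping step allows this. Its proof, by standard tools, is in Appendix B. In Sections 4.1 and 4.3, the symbols $O$ and $o$ are uniform over $\mathcal F_H$ and may depend on $H,\rho,R$.

**Proposition 4.1.** *Given only $T$ and $R$, one can use $o(T)$ queries to compute $x_{\rm B}$ with $\|x_{\rm B}\|_2\le R$ and a symmetric matrix $\hat H$ such that, for large $T$, with probability at least $1-1/T$,*
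$$\|x_{\rm B}-x^\star\|_2=O(T^{-1/4}),\qquad\|\hat H-H\|_\infty=O(T^{-1/8}).$$

> **Algorithm 1.**
> 1. Compute $x_{\rm B}$ and $\hat H$. If $\hat H\not\succ0$, return $x_{\rm B}$.
> 2. Among designs with $\bar s\le T^{1/4}$, choose $\mathcal D$ with $\mathrm{cost}(\mathcal D;\hat w)$ within a factor $1+1/T$ of the infimum.
> 3. Run Algorithm 2 at $x_{\rm B}$, with the largest even $n$ that leaves one round unused.
> 4. Return $\tilde x=x_{\rm B}-\hat H^{-1}\hat g$ if $\|\tilde x-x_{\rm B}\|_2\le T^{-1/8}$. Otherwise return $x_{\rm B}$.

> **Algorithm 2 (CME).** Work in an eigenbasis of $\hat H$, and set $\nu=(n\rho^2)^{-1/3}$. Return the average $\hat g$ of $n/2$ vectors $g$, each formed as follows.
> 1. Draw $j\sim\pi$ and $Z\sim N(0,I)$, and put $X_i=\sqrt{\nu s_{ji}}\,Z_i$.
> 2. Query $x\pm X$ and receive $y_\pm$.
> 3. Set $g_i=\dfrac{\mu_{ji}}{\pi_j}\cdot\dfrac{y_+-y_-}{2\sqrt{\nu s_{ji}}}\,Z_i$.

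### 4.2 Proof of Theorem 3.2

**Lemma 4.2.** *The map $G(s)=\mathbb E\,\nabla f(x+\mathrm{diag}(s)^{1/2}Z)$ on $\mathbb R_+^d$ satisfies $\|G(s)-G(s')\|_2\le\frac\rho2\|s-s'\|_q$.*

*Proof.* Mollification preserves Assumption 2.1, so we may assume that $f$ is smooth. Then $\|\partial_v\nabla^2f\|_p\le\rho$ for each unit vector $v$. The heat equation gives
$$\partial_{s_i}\langle v,G(s)\rangle=\tfrac12\,\mathbb E\big[(\partial_v\nabla^2f)_{ii}\big].$$
The $\ell_p$ norm of the diagonal of a matrix is at most its Schatten-$p$ norm. Hence $\|\nabla_s\langle v,G\rangle\|_p\le\rho/2$, and Hölder's inequality finishes the proof. ∎

By Gaussian integration by parts, each $g_i$ has conditional mean $\sum_j\mu_{ji}G_i(\nu s_j)$ given the earlier pairs. The map $s\mapsto G(\nu s)/(\rho\nu)$ is admissible, and $G(0)=\nabla f(x)$. So the weighted squared bias is at most $\rho^2\nu^2=(\rho/n)^{2/3}$ times the first term of (2).

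For the variance, Taylor's theorem gives
$$\tfrac12|f(x+X)-f(x-X)|\le\|\nabla f(x)\|_2\|X\|_2+\tfrac\rho6\|X\|_2^3 .$$
Given $j$, we have $\mathbb E[Z_i^2\|X\|_2^2]\le3\nu\bar s$ and $\mathbb E[Z_i^2\|X\|_2^6]\le105(\nu\bar s)^3$. The noise in $(y_+-y_-)/2$ is centered with variance at most $1/2$. Since $\rho^2\nu^3=1/n$,
$$\mathbb Eg_i^2\le\sum_j\frac{\mu_{ji}^2}{\pi_j\nu s_{ji}}\Big(\frac12+6\nu\bar s\|\nabla f(x)\|_2^2+\frac{6\bar s^3}n\Big).$$
The centered vectors are martingale differences, so $\operatorname{Var}\hat g_i$ is at most $2/n$ times this bound. Finally, $1/(n\nu)=(\rho/n)^{2/3}$. ∎

### 4.3 Proof of Theorem 3.1

The output always has norm at most $R+1$, so its regret is $O(1)$. The failure event of Proposition 4.1 therefore contributes $O(1/T)$. Condition on a successful bootstrap.

By Weyl's inequality, $\hat w_i=(1+o(1))/\lambda_i$. The cost is monotone and homogeneous in $w$, and every fixed design is eligible in Step 2 for large $T$. Hence $\mathrm{cost}(\mathcal D;\hat w)\le2\Phi_p(H)+o(1)$. Since $n=(1-o(1))T$ and $\bar s\le T^{1/4}$, Theorem 3.2 gives
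$$\mathbb E\|\hat g-\nabla f(x_{\rm B})\|_{\hat H^{-1}}^2\le(2\Phi_p(H)+o(1))(\rho/T)^{2/3}.\tag{3}$$
Also $\nabla f(x_{\rm B})=\hat H(x_{\rm B}-x^\star)+O(T^{-3/8})$, so
$$\tilde x-x^\star=-\hat H^{-1}\big(\hat g-\nabla f(x_{\rm B})\big)+O(T^{-3/8}).$$
Because $3/8>1/3$, the bound (3) also holds for $\mathbb E\|\tilde x-x^\star\|_H^2$.

It remains to show that $f(x_T)-f(x^\star)\le\frac{1+o(1)}2\|\tilde x-x^\star\|_H^2$. If Step 4 returns $\tilde x$, then $\|\tilde x-x^\star\|_2\le2T^{-1/8}$ and this follows from Taylor's theorem. Otherwise the left side is $O(T^{-1/2})$, while $\|\tilde x-x^\star\|_2^2\ge T^{-1/4}/4$. ∎

### 4.4 Proof of Theorem 3.3

#### 4.4.1 The Dual Program

For a finite set $I$ and $w,a\in(0,\infty)^I$, let $V(w,a)$ be the infimum of (2) over designs in $\mathbb R^I$, with $w_i$ replaced by $w_ia_i$ in the second sum. Thus $2\Phi_p(H)=V((\lambda_i^{-1}),\mathbf 1)$.

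A *profile* is a vector $c\in\mathbb R_+^I$ together with an admissible map $\psi:\mathbb R_+^I\to\mathbb R^I$. Write $\theta=\psi(0)$, $\kappa_k=w_kc_k^2/a_k$, and
$$A=\sum_kw_kc_k\theta_k,\qquad B=\sum_kw_kc_k^2,\qquad S=\sup_{u\in\mathbb R_+^I}\sum_k\kappa_ku_k\psi_k(u)^2 .$$

**Lemma 4.3** (Appendix C.1)**.** *$V(w,a)$ is the maximum of $A^2/(B+S)$ over profiles with $A>0$.*

Clipping $\psi_k$ to $[0,\max\{\theta_k,0\}]$ preserves admissibility, does not decrease $A$, and does not increase $S$. We therefore assume $0\le\psi_k\le\theta_k$ from now on. At the point $u=\theta_k\mathbf e_k$ we have $\psi_k(u)\ge\theta_k/2$, so
$$\kappa_k\theta_k^3\le4S.\tag{4}$$
To *delete* an index $k$ means to set $u_k=0$ and discard $c_k$ and $\psi_k$. This lowers $A$ by $w_kc_k\theta_k$ and increases neither $B$ nor $S$.

#### 4.4.2 A Hessian-Adapted Construction

Fix $\epsilon\in(0,1/2)$. Here and in Appendices C.2 and C.3, constants depend on $\epsilon$ only.

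Let $b\in(1,1+\epsilon]$ be an integer root of $2$. For $k\ge1$, *block* $k$ is the span of the eigenvectors with eigenvalues in $[\lambda_1b^{k-1},\lambda_1b^k)$. Let $d_k$ be its dimension and $x_{[k]}$ the component of $x$ in it. On the nonempty blocks, put
$$w_k=\frac1{\lambda_1b^k},\qquad a_k=d_k^{1+1/q},\qquad V_0=V(w,a).$$

An optimal profile can be pruned until its scales grow geometrically.

**Lemma 4.4** (Appendix C.2)**.** *There are constants $\beta>1$ and $C_0\ge1$ such that $V_0\ge\max\{2\Phi_p(H)/b,\ \Psi_p(H)/C_0\}$. Moreover, some profile on a set $I$ of blocks has all $\theta_k>0$ and satisfies:*

*(a) $B+S\le1$ and $A\ge(1-\epsilon)\sqrt{V_0}$;*

*(b) for $k<l$ in $I$, both $\theta_l/\theta_k$ and $d_l/d_k$ lie in $[\beta^{l-k}/C_0,\ C_0^{l-k}]$;*

*(c) $m:=\min_{k\in I}d_k\ge d_{\rm eff}/C_0$.*

Our hard instance is a modification of $\sum_k\langle\xi_k,x_{[k]}\rangle\psi_k(u(x))$, where $u_k(x)=\|x_{[k]}\|_2^2/d_k^{1/p}$ and the vectors $\xi_k$ are hidden. Its third derivative has three parts. The first is controlled exactly by the admissibility of $\psi$. The second is proportional to the values $\langle\xi_k,x_{[k]}\rangle$, and we make it small by truncating them. Truncation enlarges the third part, but that part has low rank, so it is negligible when $m$ is large and $p<\infty$.

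**Proposition 4.5** (Appendix C.3)**.** *After deleting from this profile indices that carry at most a fraction $\epsilon$ of $A$, there is a function $F_\xi(x)$, smooth in $(x,\xi)$, with the following properties uniformly over $\xi=(\xi_k)_{k\in I}$, $\xi_k\in\mathbb R^{d_k}$, $\|\xi_k\|_2\le1$:*

*(a) $F_\xi(x)=\sum_k\theta_k\langle\xi_k,x_{[k]}\rangle$ near the origin, and $\nabla^2F_\xi$ is bounded;*

*(b) $\nabla^2F_\xi$ is $L$-Lipschitz in Schatten-$p$ norm, where $L=1+2\epsilon+Cm^{-1/p}$;*

*(c) $\sum_kw_kc_k^2d_k^{-2}\|\nabla_{\xi_k}F_\xi(x)\|_2^2\le(1+12\epsilon)S$ for all $x$.*

#### 4.4.3 The Information Bound

Let $H\succ MI$. Put $r_T=(L/\rho)^{1/3}T^{-1/6}$, $g_T=(\rho/(LT))^{1/3}$, and
$$f_\xi(x)=\tfrac12x^\top Hx+T^{-1/2}F_\xi(x/r_T).$$
By (b), Assumption 2.1 holds. By (a), $\nabla^2f_\xi=H+O(T^{-1/6})$ everywhere, so Assumption 2.2 holds for large $T$.

On a ball of radius proportional to $T^{-1/6}$, the perturbation is linear, with gradient $g_T(\theta_k\xi_k)_k$. The point $-g_TH^{-1}(\theta_k\xi_k)_k$ has norm $O(T^{-1/3})$ and lies in this ball. It is therefore the minimizer, and the Hessian there is exactly $H$. Thus $f_\xi\in\mathcal F_H$ for large $T$. With $\hat z=-Hx_T/g_T$,
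$$f_\xi(x_T)-\min f_\xi\ge\frac{1-o(1)}2\,g_T^2\,\mathcal E,\qquad\mathcal E:=\sum_kw_k\|\hat z_{[k]}-\theta_k\xi_k\|_2^2 .\tag{5}$$

Draw the $\xi_k$ independently, with densities $\varpi_k\propto(1-\|\xi_k\|_2^2)_+^{\alpha_k}$, where $\alpha_k=1+\sqrt{d_k}$. Then $\|\xi_k\|_2^2$ has the Beta$(d_k/2,\alpha_k+1)$ law, which gives
$$\mathbb E\|\nabla\log\varpi_k\|_2^2=\frac{\alpha_k}{\alpha_k-1}\,d_k(d_k+2\alpha_k)\le d_k^2\,(1+9m^{-1/2}).$$

Fix the random seed of the algorithm. We may assume $\mathbb E\,\mathcal E<\infty$. The score of the joint density of $\xi$ and the observations, with respect to $\xi_k$, is
$$U_k=\nabla\log\varpi_k(\xi_k)+\sum_{t}\omega_t\nabla_{\xi_k}f_\xi(x_t).$$
Its terms are orthogonal in $L^2$. So property (c) yields
$$\sum_kw_kc_k^2d_k^{-2}\,\mathbb E\|U_k\|_2^2\le(1+9m^{-1/2})B+(1+12\epsilon)S\le1+12\epsilon+9m^{-1/2}.$$
The prior vanishes on the boundary of its support. Integration by parts therefore gives $\mathbb E\langle\hat z_{[k]}-\theta_k\xi_k,U_k\rangle=\theta_kd_k$. Multiply by $w_kc_k/d_k$, sum over $k$, and apply Cauchy–Schwarz:
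$$A^2\le(1+12\epsilon+9m^{-1/2})\,\mathbb E\,\mathcal E .$$
After both prunings, $A\ge(1-\epsilon)^2\sqrt{V_0}$. Combining this with (5),
$$\liminf_{T\to\infty}T^{2/3}\mathcal R(T;H)\ge\frac{\rho^{2/3}(1-\epsilon)^4\,V_0}{2L^{2/3}\,(1+12\epsilon+9m^{-1/2})}.$$

The first claim follows from $V_0\ge2\Phi_p(H)/(1+\epsilon)$ and $m\ge d_{\rm eff}/C_0$, after rescaling $\epsilon$ by a universal constant. The second follows from $V_0\ge\Psi_p(H)/C_0$ and $m\ge1$, with $\epsilon=1/4$. Appendix C.4 extends the second claim to $\lambda_1=M$. ∎

## 5 Conclusion and Future Work

In high effective dimension, the Hessian-dependent regret equals the value of a design problem over Gaussian covariances. After a vanishing fraction of the budget, a nonadaptive linear estimator attains it.

Several questions remain. The formula for $\Phi_p$ is variational, and we give neither a general closed form nor an efficient way to compute it. As in Hong et al., $T$ tends to infinity with $H$ fixed. The exact constant is open for $p=\infty$, where low-rank terms are not negligible. It is also open for bounded $d_{\rm eff}$. There a different formula is needed: for $d=1$, central differences have gradient risk $(3/16)^{1/3}(\rho/n)^{2/3}$ [Lam et al., 2020], and $(3/16)^{1/3}<2c_\star$.

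## A Analysis of Baseline Designs

This appendix proves Proposition 3.4.

### A.1 Grouped Designs

The lower bound in (a) follows from Theorem 3.1 and the second claim of Theorem 3.3.

For the upper bound, use one atom for each nonempty dyadic group $k$. On the group, take $\mu_{ki}=1$ and $s_{ki}=u_kD_k^{-1/q}$. Off the group, take $\mu_{ki}=0$ and let $s_{ki}\to0$. The limiting cost is at most
$$\sum_k\frac1{2^k\lambda_1}\Big(\frac{u_k^2}4+\frac{D_k^{1+1/q}}{\pi_ku_k}\Big).$$
Optimizing $u_k$ by (1) and taking $\pi_k\propto(D_k^\gamma2^{-k})^{3/5}$ gives $2c_\star\Psi_p(H)$.

For $H=I$, take the profile $c_i=1$, $\psi_i(u)=d^{-1/2}(t-\|u\|_q/2)_+$. It has $A=\sqrt d\,t$, $B=d$ and $S=\frac8{27}d^{-1/q}t^3$. With $t^3=\frac{27}4d^{1+1/q}$, Lemma 4.3 gives $\Phi_p(I)\ge c_\star d^\gamma$. Homogeneity covers $H=\lambda I$.

### A.2 A Single Covariance

Let $p=2$ for the rest of this appendix.

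**Lemma A.1.** *Let $\pi$ and $\mu\ge0$ be the probabilities and weights of a design. Suppose $b_j>0$ satisfy $\sum_j\mu_{ji}^2/b_j\le\lambda_i$ for all $i$. Then*
$$\Phi_2(H)\le c_\star\sum_{j,i}b_j^{1/3}(\pi_j\lambda_i)^{-2/3}\mu_{ji}^{4/3}.$$

*Proof.* By Cauchy–Schwarz, the first term of (2) is at most $\max_\psi\sum_jb_j\|\psi(s_j)-\psi(0)\|_2^2\le\sum_{j,i}b_js_{ji}^2/4$. Optimize each $s_{ji}$ by (1), letting $s_{ji}\to0$ where $\mu_{ji}=0$. ∎

A one-atom design has cost exactly $\|s\|_2^2/(4\lambda_1)+\sum_i1/(\lambda_is_i)$, and (1) gives the value in (b). Suppose that $J=\{i:\lambda_i>\lambda_1\}$ is nonempty. For small $\eta,t>0$, use two atoms with
$$\mu_{2i}=t\,\mathbf 1_{i\in J},\quad\pi_2=\eta t,\quad b_2=\eta^5t,\quad b_1=1/\lambda_1 .$$
For fixed $\eta$, the hypothesis of Lemma A.1 holds when $t$ is small. The resulting bound equals the one-atom value at $t=0$. Its derivative in $t$ there is $-\frac43c_\star\lambda_1^{-1/3}\sum_{i\in J}\lambda_i^{-2/3}+O(\eta)$, which is negative for small $\eta$.

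### A.3 Equally Spaced Eigenvalues

*Upper bound.* Let $K$ be a continuous, compactly supported probability density, and put
$$E_1=\int K(z)^2e^{-z}dz,\qquad E_2=\int K(z)^{4/3}e^{z/3}dz .$$
For $j\in\mathbb Z$, take $\mu_{ji}\propto K(\ln i-j\Delta)$, normalized over $j$, and $b_j=(1+\eta)E_1\Delta e^{-j\Delta}$. At most $(\ln d+O(1))/\Delta$ rows $\mu_j$ are nonzero. Let $\pi$ be uniform on them.

As $\Delta\to0$, the Riemann sums over $j$ converge uniformly in the offset $\ln i$. So for fixed $\eta>0$ and small $\Delta$, Lemma A.1 applies and gives
$$\Phi_2(H)\le(1+\eta)\,c_\star E_1^{1/3}E_2\,(\ln d+O(1))^{2/3}\sum_{i\le d}\frac1i .$$
Let $K$ approach the $N(0,\sigma^2)$ density by truncation. Then $E_1^{1/3}E_2\to\frac{\sqrt3}2(2\sqrt2\pi\sigma^2)^{-1/3}e^{\sigma^2/8}$. At $\sigma^2=8/3$, the product of this limit with $c_\star$ is below $0.2506$.

*Lower bound.* Let $\mathcal H=\sum_{i\le d}1/i$ and $t^3=3\mathcal H/2$. Take $c_i=1$ and
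$$\psi_i(u)=t\int_{i-1}^i\frac{z}{z+r^2}\,dz,\qquad r=\frac{\sqrt3\,\|u\|_2}{4t}.$$
Jensen's inequality and the identity $\int_0^\infty z^2(z+r^2)^{-4}dz=1/(3r^2)$ give
$$\sum_i(\partial_r\psi_i)^2\le\frac{4t^2}3,\qquad\sum_i\frac{\psi_i^4}{i^2}\le\frac{t^4}{3r^2}.$$
The first bound shows that $\psi$ is admissible. The second, with Cauchy–Schwarz, gives $S\le4t^3/3=2\mathcal H$. Since $A=t\mathcal H$ and $B=\mathcal H$, Lemma 4.3 yields $\Phi_2(H)\ge96^{-1/3}\mathcal H^{5/3}$. Here $96^{-1/3}>0.218$.

*SGE.* Its $k$-th group is $\{2^k,\dots,2^{k+1}-1\}$. It spends $n_k$ queries there, averaging $2^k(y_+-y_-)v/(2r_k)$ over pairs $\pm r_kv$, with $v$ uniform on the unit sphere of the group.

On $\mathbb R^D$, the cubic $\rho\,x_1\|x\|_2^2/(2\sqrt{D+8})$ satisfies Assumption 2.1, because $\|v_1I+\mathbf e_1v^\top+v\mathbf e_1^\top\|_2^2\le(D+8)\|v\|_2^2$. So does the sum of these cubics over the complete groups. At the origin, SGE then has bias $\rho r_k^2/(2\sqrt{2^k+8})$ in coordinate $2^k$. With $s=r_k^2/2^k$ and unit noise variance, the group contributes at least
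$$\frac{\rho^2s^2}{4(1+2^{3-k})}+\frac{\ln2}{n_ks}\ \ge\ \frac{2c_\star(\rho\ln2/n_k)^{2/3}}{(1+2^{3-k})^{1/3}}$$
to the risk. Minimizing the sum subject to $\sum_kn_k\le n$ gives $2(c_\star/\ln2-o(1))(\ln d)^{5/3}(\rho/n)^{2/3}$. Finally, $c_\star/\ln2>0.858$. ∎

## B Proof of Proposition 4.1

Estimate each function value by a median of means [Nemirovsky and Yudin, 1983], with $\lceil16\ln T\rceil$ batches of $\lceil4T^{3/4}\rceil$ queries. By the Chebyshev and Azuma–Hoeffding inequalities, the error exceeds $T^{-3/8}$ with conditional probability at most $T^{-2}$. When all values are this accurate, central differences with step $T^{-1/8}$ give gradients with error $O(T^{-1/4})$ and Hessians with error $O(T^{-1/8})$.

Starting at the origin, run $\lceil\ln^3T\rceil$ steps of projected gradient descent on the ball of radius $R$. Use these gradients and the step size $\alpha=1/\ln T$. Let $x_{\rm B}$ be the last iterate and $\hat H$ the Hessian estimate there. This takes $O(T^{3/4}\ln^4T)$ queries. For large $T$, all values are accurate with probability at least $1-1/T$.

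We have $\nabla^2f\succeq\frac{\lambda_1}2I$ within distance $\lambda_1/(2\rho)$ of $x^\star$, and $\nabla^2f\succeq0$ elsewhere. Hence, on the ball,
$$\langle\nabla f(x),x-x^\star\rangle\ge c_1\|x-x^\star\|_2^2,\qquad\|\nabla f(x)\|_2\le c_2\|x-x^\star\|_2,$$
where $c_1=\frac{\lambda_1}2\min\{1,\frac{\lambda_1}{4\rho R}\}$ and $c_2=\lambda_d+2\rho R$. Once $\alpha\le c_1/c_2^2$, the distance $e_t$ from the $t$-th iterate to $x^\star$ obeys
$$e_{t+1}\le(1-\alpha c_1/2)\,e_t+\alpha\,O(T^{-1/4}).$$
The final distance is therefore $O(T^{-1/4})$. Assumption 2.1 then gives the bound on $\hat H-H$. ∎

## C Proof Details of Theorem 3.3

### C.1 Duality: Proof of Lemma 4.3

Fix a finite set of atoms $U\subset(0,\infty)^I$, and let $V_U$ be the infimum of the cost over designs on $U$. On $\mathbb R^{U\times I}$, use the pairing $\langle\mu,y\rangle=\sum_{u,k}w_k\mu_{uk}y_k(u)$ and the mutually dual norms
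$$\|\mu\|=\sum_{u\in U}\Big(\sum_k\frac{w_ka_k\mu_{uk}^2}{u_k}\Big)^{1/2},\qquad\|y\|_*=\max_{u\in U}\Big(\sum_k\frac{w_ku_ky_k(u)^2}{a_k}\Big)^{1/2}.$$
The infimum over $\pi$ of the variance term is $\|\mu\|^2$.

Let $\mathcal C$ be the set of pairs $(y,z)$, with $y:U\cup\{0\}\to\mathbb R^I$ and $z\in(0,\infty)^I$, such that
$$\sum_k\frac{(y_k(u)-y_k(u'))^2}{z_k}\le\frac14\|u-u'\|_q^2\quad\text{for all }u,u'.$$
This set is convex. Its elements are exactly the pairs $y_k=c_k\psi_k$, $z_k=c_k^2$ with $c>0$ and $\psi$ admissible on $U\cup\{0\}$. Put $\ell(y,z)=\sum_kw_k(2y_k(0)-z_k)=2A-B$.

We use Fenchel duality in the following form [Borwein and Lewis, 2006, Theorem 3.3.5]. For a nonempty convex set $\mathcal C$, linear maps $\ell$ and $\Lambda$, and a finite convex function $G$, all in finite dimension,
$$\sup_{\mathcal C}(\ell-G\circ\Lambda)=\inf_\mu\Big\{G^*(\mu)+\sup_{\mathcal C}\big(\ell-\langle\mu,\Lambda\,\cdot\,\rangle\big)\Big\}.$$
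Taking $G=\|\cdot\|_*^2$ and rescaling $\mu$ gives
$$\sup_{\mathcal C}\big(\ell-\|y\|_*^2\big)=\inf_\mu\Big\{\|\mu\|^2+\sup_{\mathcal C}\big(\ell-2\langle\mu,y\rangle\big)\Big\}.\tag{6}$$
Optimize the inner supremum over $c$ and over the signs of the $\psi_k$. It becomes $\sup_\psi\sum_kw_k(\psi_k(0)-\sum_u\mu_{uk}\psi_k(u))^2$. Constant maps make this infinite unless $\sum_u\mu_{uk}=1$ for all $k$. Hence both sides of (6) equal $V_U$.

Every profile restricts to every $U$, so $2A-B-S\le V(w,a)$. Scaling $c$ gives $A^2/(B+S)\le V(w,a)$ whenever $A>0$.

For the reverse inequality, take increasing finite sets $U_n\ni\mathbf 1$ with dense union. Choose points $(y^n,(c^n)^2)$ at which the left objective in (6) is at least $V(w,a)-1/n$. That objective is at most
$$\sum_kw_k\Big(2y_k(\mathbf 1)+|I|\,c_k-c_k^2-y_k(\mathbf 1)^2/a_k\Big).$$
So $c^n$ and $y^n(\mathbf 1)$ are bounded, and the maps $y^n$ are uniformly Lipschitz.

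A diagonal subsequence converges pointwise to some $(c,y)$, and $y$ extends continuously to $\mathbb R_+^I$. The limit has objective at least $V(w,a)$, with the maximum over $U$ replaced by the supremum over $\mathbb R_+^I$. If $c_k=0$, then $y_k$ is constant, and finiteness of this supremum forces $y_k=0$. Set $\psi_k=0$ for such $k$, and $\psi_k=y_k/c_k$ otherwise. This profile has $2A-B-S\ge V(w,a)$.

Finally, $V(w,a)>0$ by the first inequality, applied to any compactly supported profile with $A>0$. So the limiting profile has $A>0$ and $A^2/(B+S)\ge2A-B-S\ge V(w,a)$. ∎

### C.2 Regular Profiles: Proof of Lemma 4.4

*Comparison with $\Phi_p$.* Lift a block design to $\mathbb R^d$ by setting $s_{ji}=u_{jk}d_k^{-1/q}$ and $\mu_{ji}=\mu_{jk}$ for $i$ in block $k$. The lift is an $\ell_q$ isometry. Given an admissible map on the lifted atoms, project each block onto the direction of its bias vector. This gives an admissible block map with the same bias norms. Since $1/\lambda_i\le bw_k$, both terms of the cost grow by a factor of at most $b$. Thus $2\Phi_p(H)\le bV_0$.

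*Regular indices.* Put $\sigma_k=(w_kd_k^\gamma)^{3/5}$. By homogeneity we may scale $H$ so that $\sum_k\sigma_k=1$. The blocks refine the dyadic groups and $3\gamma/5<1$, so $\Psi_p(H)\le2$. Put $\Theta_k=(\sigma_k/w_k)^{1/2}$, so that $a_k=\sigma_k\Theta_k^3$.

For $\eta\in(0,1)$, call $k$ *$\eta$-regular* if $\sigma_k\ge\eta\,b^{-|k-l|/4}\sigma_l$ for all $l$. The other indices have total $\sigma$-mass at most $\eta\sum_{k,l}b^{-|k-l|/4}\sigma_l\le C\eta$. For regular $k<l$, use
$$\frac{\Theta_l^2}{\Theta_k^2}=b^{l-k}\frac{\sigma_l}{\sigma_k},\qquad\Big(\frac{d_l}{d_k}\Big)^\gamma=b^{l-k}\Big(\frac{\sigma_l}{\sigma_k}\Big)^{5/3},\qquad\frac23\le\gamma\le\frac43 .$$
With $\beta=b^{3/8}$, these give
$$\Theta_l/\Theta_k,\ d_l/d_k\ \in\ \big[\eta^{5/2}\beta^{l-k},\ \eta^{-5/2}b^{3(l-k)}\big].\tag{7}$$

*A lower bound on $V_0$.* Choose $\eta$ so that the regular indices have mass at least $1/2$. By (7), each interval $[r/2,r]$ contains $\Theta_k$ for at most a constant number $N_0$ of regular $k$. On the regular indices, take
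$$c_k=\Theta_k,\qquad\psi_k(u)=\frac{\min\{\Theta_k,(2\Theta_k-\|u\|_q)_+\}}{2\sqrt{N_0}},$$
and take zero elsewhere. At most $N_0$ coordinates vary at any radius, so $\psi$ is admissible. We have $A\ge1/(4\sqrt{N_0})$, $B\le1$ and $\kappa_k=\Theta_k^{-3}$. Summing over regular $k$,
$$S\le\sup_{r>0}\frac1{4N_0}\sum_{\Theta_k>r/2}\frac r{\Theta_k}\le1 .$$
Therefore $V_0\ge1/(32N_0)\ge\Psi_p(H)/(64N_0)$.

*Pruning.* Take an optimal profile, and scale $c$ so that $B+S=1$ and $A=\sqrt{V_0}$. Write $A_k=w_kc_k\theta_k$, $B_k=w_kc_k^2$ and $z_k=\theta_k/\Theta_k$. By (4), $B_kz_k^3\le4\sigma_k$, so
$$A_k=z_k\sqrt{B_k\sigma_k}\le2\sigma_kz_k^{-1/2}.$$
Let $\zeta=\epsilon/(5\sqrt{32N_0})$, and make three deletions.

1. Delete the indices with $z_k<\zeta$. By Cauchy–Schwarz, $A$ falls by at most $\zeta$.
2. Delete those with $z_k>\zeta^{-2}$. Then $A$ falls by at most $2\zeta$.
3. For a new constant $\eta$, delete those that are not $\eta$-regular or have $d_k<\eta d_{\rm eff}$. Since $\lambda_1\ge d_{\rm eff}^\gamma/2$, their mass is at most $C\eta+\sum_{k\ge1}(2b^{-k}\eta^\gamma)^{3/5}\le C\eta^{2/5}$. Choose $\eta$ so that this is at most $\zeta^{3/2}$. As $z_k\ge\zeta$ now, $A$ falls by at most $2\zeta$.

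The total loss is at most $5\zeta\le\epsilon\sqrt{V_0}$, which proves (a). Property (b) follows from (7) and $\zeta\le z_k\le\zeta^{-2}$. Property (c) follows from the third deletion. ∎

### C.3 The Hard Instance: Proof of Proposition 4.5

**Clusters.** Choose an integer $N$ so large that, with $K=N\lceil1/\epsilon\rceil$,
$$8C_0K\Big(K+\frac1{1-\beta^{-1/2}}\Big)\beta^{-N/2}\le\epsilon.\tag{8}$$
Cut the integers into intervals of length $N$, and color them cyclically with $\lceil1/\epsilon\rceil$ colors. Delete the color that contributes least to $A$. The remaining indices form nonempty clusters $I_1<I_2<\cdots$. Each has diameter below $K$, and successive clusters are more than $N$ apart. Put
$$k_j=\max I_j,\qquad t_j=\theta_{k_j},\qquad m_j=d_{k_j},\qquad r_j^2=t_jm_j^{1/p}.$$
By Lemma 4.4(b), the ratios $\theta_k/t_j$ and $d_k/m_j$ lie in $[1/C,C_0]$ for $k\in I_j$.

**Smoothing.** Let $\tau=\epsilon/K$, and let $W_l$ be independent variables with a fixed smooth density supported in $[1,2]$. For $u\in\mathbb R^I$ and $k\in I_j$, define
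$$\phi_k(u)=\mathbb E\,\psi_k(u'),\qquad u'_l=(u_l-\tau\theta_lW_l)_+\,\mathbf 1_{l\in I_j}.$$
The map $(\phi_k)_{k\in I_j}$ is smooth and $\frac12$-Lipschitz from $\ell_q$ to $\ell_2$, and $0\le\phi_k\le\theta_k$. Its derivatives of order $i\le3$ are bounded by $Ct_j^{1-i}$. It equals $(\theta_k)_{k\in I_j}$ when $u_l\le\tau\theta_l$ for all $l\in I_j$.

For $u\ge0$, Jensen's inequality, the bound $u_k\le u_k'+2\tau\theta_k$ and (4) give
$$\sum_{k\in I_j}\kappa_ku_k\phi_k(u)^2\le S+2\tau\sum_{k\in I_j}\kappa_k\theta_k^3\le(1+8\epsilon)S.\tag{9}$$

**Cutoffs.** Define
$$Q_j(u)=\sum_{l\in I_j\cup I_{j+1}\cup\cdots}\frac{u_l}{\ell_{jl}},\qquad\ell_{jl}=t_j\,\beta^{\max\{N,\,l-k_j\}/2}.$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. Put $\tilde\phi_k=\chi(Q_j)\,\phi_k$ for $k\in I_j$.

We have $\|(\theta_k)_{k\in I_j}\|_2\le C_0Kt_j$ and
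$$\sum_l\frac1{\ell_{jl}}\le\frac{\beta^{-N/2}}{t_j}\Big(K+\frac1{1-\beta^{-1/2}}\Big).$$
So by (8),
$$(\tilde\phi_k)_{k\in I_j}\ \text{is}\ \tfrac{1+\epsilon}2\text{-Lipschitz from }\ell_q\text{ to }\ell_2.\tag{10}$$

For $i>j$ and $l\ge\min I_i$, Lemma 4.4(b) gives $\ell_{jl}\le C_0\beta^{-N/2}\min\{\theta_l,\ell_{il}\}$. Using (8) again, for $u\ge0$,
$$Q_j(u)\le2\quad\Longrightarrow\quad\sum_{l>k_j}\frac{u_l}{\theta_l}<\tau\ \text{ and }\ Q_i(u)<1\text{ for all }i>j.\tag{11}$$

**The function.** Let $h$ be smooth, with $h(z)=z$ for $|z|\le1$, $|h'|\le1$, and $h'(z)=0$ for $|z|\ge2$. Write $h_\delta(z)=\delta h(z/\delta)$, so that $|h_\delta|\le2\delta$. For a constant $\delta\in(0,1)$ chosen below, set
$$F_\xi=\sum_jF_j,\qquad F_j(x)=\sum_{k\in I_j}h_{\delta r_j}\big(\langle\xi_k,x_{[k]}\rangle\big)\,\tilde\phi_k(u(x)),\qquad u_l(x)=\frac{\|x_{[l]}\|_2^2}{d_l^{1/p}}.$$
Near the origin this equals $\sum_k\theta_k\langle\xi_k,x_{[k]}\rangle$. Each $F_j$ is smooth and compactly supported in the coordinates on which it depends. This proves (a).

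Now fix $x$, and let $j$ be the least index with $Q_j(u(x))\le2$. If there is none, $F_\xi$ vanishes near $x$. Otherwise, by (11), in a neighborhood of $x$,
$$\tilde\phi_k=0\ \text{ on the clusters before }I_j,\qquad\tilde\phi_k=\theta_k\ \text{ on the clusters after }I_j.\tag{12}$$

**Information.** We have $\|\nabla_{\xi_k}F_\xi\|_2^2\le d_k^{1/p}u_k\tilde\phi_k^2$ and $d_k^{2-1/p}=a_k$. By (12), (9), (4) and (11), the left side of (c) is at most
$$\sum_k\kappa_ku_k\tilde\phi_k^2\le(1+8\epsilon)S+4S\sum_{l>k_j}\frac{u_l}{\theta_l}\le(1+12\epsilon)S.$$

**Lipschitz Hessian.** We bound $\|\partial_v\nabla^2F_\xi(x)\|_p$ for a unit vector $v$, starting with $F_j$. Substitute $x=r_jy$. Then $F_j(x)=t_jr_jE(y)$, where
$$E(y)=\sum_{k\in I_j}h_\delta(z_k)\,\Gamma_k(y),\qquad z_k=\langle\xi_k,y_{[k]}\rangle,\qquad\Gamma_k(y)=\frac{\tilde\phi_k(u(r_jy))}{t_j}.$$
The third derivatives are related by $\nabla^3F_j(x)=m_j^{-1/p}\nabla^3E(y)$.

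Let $P_l$ be $(m_j/d_l)^{1/p}$ times the orthogonal projection onto block $l$. Then $u_l=t_j\,y^\top P_ly$ and $\|P_l\|_p=m_j^{1/p}$.

The function $\Gamma_k$ depends on $y$ through at most $K+1$ quadratic forms, namely $u_l/t_j$ for $l\in I_j$, and $Q_j$. Its derivatives in these variables, up to order three, are bounded by $C$. The matrix $P\succeq0$ of each form satisfies $\|P\|_\infty\le C$ and $\|P\|_p\le m_j^{1/p}$. For $Q_j$, this uses $\sum_lt_j/\ell_{jl}\le1$. On $\{Q_j\le2\}$ each form is at most $2\beta^{N/2}$, so $\|Py\|_2^2\le\|P\|_\infty\,y^\top Py\le C$. In particular, $|\Gamma_k|$, $\|\nabla\Gamma_k\|_2$ and $\|\nabla^2\Gamma_k\|_\infty$ are at most $C$.

The chain rule gives
$$\nabla^2\Gamma_k=\Delta_k+\Omega_k,\qquad\Delta_k=2\sum_l(\partial_l\tilde\phi_k)\,P_l ,$$
where $\Omega_k$ is a combination of at most $(K+1)^2$ rank-one matrices $(Py)(P'y)^\top$. The bounds above give $\|\Omega_k\|_1+\|\partial_v\Omega_k\|_1\le C$ and $\|\partial_v\Delta_k\|_p\le Cm_j^{1/p}$. Next,
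$$\nabla^2E=\sum_kh_\delta(z_k)\Delta_k+\sum_k\Big[h_\delta\Omega_k+h_\delta'\big(\xi_k\nabla\Gamma_k^\top+\nabla\Gamma_k\,\xi_k^\top\big)+h_\delta''\,\Gamma_k\,\xi_k\xi_k^\top\Big].$$
The derivative of the second sum along $v$ consists of boundedly many rank-one terms, so its nuclear norm is at most $C\delta^{-2}$. The derivative of the first sum is
$$\sum_k\alpha_k\Delta_k+\sum_kh_\delta(z_k)\,\partial_v\Delta_k,\qquad\alpha_k=h_\delta'(z_k)\langle\xi_k,v_{[k]}\rangle .$$
Here $\|\alpha\|_2\le1$. The $P_l$ act on orthogonal blocks, so (10) gives
$$\Big\|\sum_k\alpha_k\Delta_k\Big\|_p=2m_j^{1/p}\,\Big\|\sum_k\alpha_k\nabla_u\tilde\phi_k\Big\|_p\le(1+\epsilon)\,m_j^{1/p}.$$
Altogether, with $C$ independent of $\delta$,
$$\|\partial_v\nabla^2F_j\|_p\le1+\epsilon+C\delta+C\delta^{-2}m_j^{-1/p}.$$
Fix $\delta$ so that $C\delta\le\epsilon$.

For $i>j$, (12) shows that $F_i=\sum_{k\in I_i}\theta_kh_{\delta r_i}(\langle\xi_k,x_{[k]}\rangle)$ near $x$. Hence $\|\partial_v\nabla^2F_i\|_p\le Ct_i/r_i^2=Cm_i^{-1/p}$. These matrices act on orthogonal subspaces, and $m_i\ge\beta^{i-1}m/C_0$. Their sum therefore has Schatten-$p$ norm at most $C\|(m_i^{-1/p})_i\|_p\le Cm^{-1/p}$. The terms with $i<j$ vanish near $x$. This proves (b). ∎

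### C.4 The Case $\lambda_1=M$

Let $d_0$ be the multiplicity of the eigenvalue $M>0$, and let $H'$ be the restriction of $H$ to the orthogonal complement of its eigenspace. Each dyadic interval of $H$ meets at most two of $H'$, and conversely. So for a universal $C$,
$$\Psi_p(H)\le C\max\{d_0^\gamma/M,\ \Psi_p(H')\},$$
where the second entry is absent if $H=MI$. Applying Section 4.4 with perturbations that depend only on the complement gives the lower bound $c\rho^{2/3}\Psi_p(H')$.

For the first entry, put $\theta=d_0^{\gamma/2}$ and $r^2=\theta d_0^{1/p}$. Let $ry$ be the component of $x$ in the eigenspace of $M$. Choose a smooth convex function $\Lambda$ that vanishes on $(-\infty,1/2]$ and has slope one on $[1,\infty)$. Define
$$F_\xi(x)=\theta r\Big(\langle\xi,y\rangle\,\chi(\|y\|_2^2)+C_1\Lambda(\|y\|_2^2)\Big).$$
The first summand has zero Hessian for $\|y\|_2\le1$, and a Hessian of universally bounded operator norm elsewhere. The second is convex, with Hessian at least $2C_1I$ for $\|y\|_2\ge1$. So $F_\xi$ is convex for a universal $C_1$, and Assumption 2.2 holds for $f_\xi$.

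This function satisfies Proposition 4.5(a). It satisfies (b) with a universal $L$, because $\|\cdot\|_p\le d_0^{1/p}\|\cdot\|_\infty$ on the eigenspace. Also $\|\nabla_\xi F_\xi\|_2^2\le2\theta^2r^2=2d_0^2$.

Run Section 4.4.3 with this single block and $w=1/M$. The score has second moment at most $12d_0^2$, so $\mathbb E\,\mathcal E\ge\theta^2/(12M)$. By (5), this gives the lower bound $c\rho^{2/3}d_0^\gamma/M$. ∎
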